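\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{The Largest Hands-off Fraction of a Convex Safe Set for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest fraction of a convex safe set on which a discrete-time linear plant can be left without control is determined exactly. Its supremum over all convex bodies is an explicit function of the moduli of the open-loop eigenvalues. The proof rests on a new sharp inequality for the overlap of a convex body with its linear preimage. For stabilizable plants and sufficiently small noise, static set-based hands-off controllers approach this value, measured against their set of admissible initial states. They also approach it measured against their invariant operating region, provided that the unstable modes are independently actuated. For general stabilizable plants with $n$ states and $m$ inputs, the latter optimum lies within a factor $n^{2m}$ of the inverse Mahler measure.
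\end{abstract}

\begin{IEEEkeywords}
convex geometry, fundamental limitations, hands-off control, invariant sets
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{aximum} hands-off control \cite{NQN} seeks the command whose support in time is smallest, and this criterion remains under active study \cite{DK}. Speril\u{a}, Olaru and Drobot \cite{SOD} moved the idea to the state space. Their controller lets the plant drift inside a \emph{hands-off region} and takes over when the state leaves it. In \cite{SOD}, that region is part of the problem data. The spatial version of the question behind \cite{NQN} is therefore left open: \emph{how large a share of a safe set can be hands-off?} The same question applies to safety filters and barrier functions \cite{WZ,Ames}, including recent ones that guarantee a return to a target set \cite{Wijk}.

We answer it for every discrete-time linear plant, when the safe set is convex and the share is measured by volume. Let $\lambda_1,\dots,\lambda_n$ be the moduli of the eigenvalues of $A\in\R^{n\times n}$. We prove that
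\begin{equation}\label{eq:law}
\sup_{\cK}\frac{\vol(\cK\cap A^{-1}\cK)}{\vol(\cK)}
=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^n\frac{e^{\mathrm i\theta}-1}{e^{\mathrm i\theta}-\lambda_j}\,d\theta,
\end{equation}
where $\cK$ ranges over all convex bodies. This limits every controller that keeps a convex body invariant, whether or not it is linear. When $A$ is diagonalizable, the supremum is attained by the unit ball of a sum of modal amplitudes. The same ball also maximizes, for every $\tau$, the share of states that can drift for $\tau$ steps.

We then show that the architecture of \cite{SOD} approaches \eqref{eq:law} for every stabilizable plant as the noise vanishes, with $\cK$ being its set of admissible initial states. If the share is measured against the whole invariant operating region, the number of inputs matters. The optimum is still \eqref{eq:law} when the unstable modes are independently actuated, but it can be exponentially smaller when there are few inputs.

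For a \emph{given} $\cK$, sets such as $\cK\cap A^{-1}\cK$ are standard objects \cite{GT}. Volume growth also underlies the data-rate theorems \cite{NFZE}, and the product of the unstable eigenvalues governs coarse quantization \cite{EM}. Here, volume growth gives only the bound $1/|\det A|$, which says nothing about a volume-preserving saddle. The closest geometric results known to us are the section--projection inequality of Rogers and Shephard \cite{RS}, which covers a degenerate limit of \eqref{eq:law}, and the theory of maximal intersection position \cite{AP}, in which the bodies are fixed and the map is optimized. To our knowledge, \eqref{eq:law} is new as a statement of convex geometry as well.

Section~\ref{sec:pre} fixes the notation and the problem. Section~\ref{sec:main} states the volume law and the designs that approach it, Section~\ref{sec:ex} evaluates them on an example, and Section~\ref{sec:end} concludes. The proofs are collected in the appendix.

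\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

A \emph{convex body} is a compact convex set with non-empty interior. It is \emph{symmetric} if $\cK=-\cK$. We write $\vol$ for Lebesgue measure in the relevant dimension, $\oplus$ for the Minkowski sum, $\ominus$ for the Pontryagin difference, $\|\cdot\|$ for the Euclidean norm and $\R_+$ for $[0,\infty)$. The set $A^{-1}\cK$ is a preimage, so $A$ may be singular. We put
\begin{align*}
\cK_\tau&:=\{x: A^kx\in\cK\text{ for }k=0,\dots,\tau\},\\
h(\cK)&:=\vol(\cK_1)/\vol(\cK).
\end{align*}
The vector $\lambda\in\R_+^n$ lists the \emph{moduli} of the eigenvalues of $A$, with multiplicity, and $\lambda^\tau$ is its entrywise power. The Mahler measure is $M(A):=\prod_i\max\{1,\lambda_i\}$.

\subsection{Problem Statement}\label{sec:prob}

The plant considered in \cite{SOD} is
\begin{equation}\label{eq:plant}
\begin{aligned}
x[k+1]&=Ax[k]+\sigma[k]Bu[k]\\
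&\quad+(1-\sigma[k])d[k]+w[k],\\
y[k]&=x[k]+v[k],
\end{aligned}
\end{equation}
with switching signal $\sigma[k]\in\{0,1\}$, uncontrolled input $d[k]\in\mathcal D$, and noises $w[k]\in\mathcal W$ and $v[k]\in\mathcal V$. The constraints are $x[k]\in\mathcal X\subset\R^n$ and $u[k]\in\mathcal U\subset\R^m$. These sets and the hands-off region $\cS$ are polytopes with the origin in their interiors. It is required that $\pm\mathcal V\subseteq\varepsilon_v\cS$ for some $\varepsilon_v\in(0,1)$, and that the set of admissible initial states
\begin{equation*}
\cS_c:=\mathrm{conv}\big(\cS\cup(A\cS\oplus\mathcal W\oplus\mathcal D)\big)
\end{equation*}
lie in $\mathcal X$.

While $\sigma[k]=1$, the command is generated from $y$ by a linear time-invariant controller with state $x_K\in\R^{n_K}$, where $n_K\ge0$. With $\xi:=(x,x_K)$ and $z:=(w,v)\in\mathcal Z:=\mathcal W\times\mathcal V$, the closed loop has the form
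\begin{align*}
\xi[k+1]&=A_{CL}\xi[k]+B_{CL}z[k],\\
u[k]&=C_{CL}\xi[k]+D_{CL}z[k].
\end{align*}
Let $\mathcal N:=\mathcal V\oplus(-\mathcal V)$. We call these data a \emph{design} if $A_{CL}$ is Schur and they come with polyhedra $\Omega_I\subset\R^n$ and $\Omega_O\subset\R^{n+n_K}$, containing the origin, such that:
\begin{enumerate}
\item[I1)] $\Omega_I\subseteq\varepsilon_s\cS$ for some $\varepsilon_s\in(0,1)$;
\item[I2)] $\Omega_I\ominus\mathcal N$ is a neighbourhood of the origin;
\item[I3)] $\bigoplus_{i=0}^N[I_n\ O]A_{CL}^iB_{CL}\mathcal Z\subseteq\beta(\Omega_I\ominus\mathcal N)$ for some $\beta\in(0,1)$ and all $N$;
\item[O1)] $\cS_c\times\{0\}\subseteq\Omega_O$;
\item[O2)] $A_{CL}\Omega_O\oplus B_{CL}\mathcal Z\subseteq\Omega_O$;
\item[O3)] $\mathcal R:=[I_n\ O]\,\Omega_O\subseteq\mathcal X$;
\item[O4)] $C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\mathcal U$.
\end{enumerate}
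An idle controller is started from $x_K=0$ when $y\notin\cS\ominus(-\mathcal V)$, and it is stopped when $y\in\Omega_I\ominus(-\mathcal V)$. By Theorem~III.1 in \cite{SOD}, every trajectory from $\cS_c$ then meets the constraints, the active phases have bounded length, and $x[k]\in\cS$ whenever $\sigma[k]=0$. We call $\mathcal R$ the \emph{operating region}. Note that $\cS\subseteq\cS_c\subseteq\mathcal R\subseteq\mathcal X$.

For fixed $A$, $B$, $\mathcal X$ and $\mathcal U$, our goal is to evaluate
\begin{equation}\label{eq:goals}
h_c:=\sup\frac{\vol(\cS)}{\vol(\cS_c)},\qquad
h_o:=\sup\frac{\vol(\cS)}{\vol(\mathcal R)},
\end{equation}
where the suprema run over all designs. Neither ratio depends on the choice of state coordinates.

\begin{remark}
The sets $\mathcal W$, $\mathcal D$ and $\mathcal V$ vary in \eqref{eq:goals}, and a design remains valid when they shrink. Upper bounds on $h_c$ and $h_o$ thus hold at every noise level, while lower bounds refer to sufficiently small noise. Disturbances of prescribed relative volume are treated in Theorem~\ref{thm:size}.
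\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Theoretical Aspects}

For $\lambda\in\R_+^n$, define
\begin{equation}\label{eq:F}
F(\lambda):=\int_{\R_+^n}\exp\Big(-\max\Big\{\sum_ix_i,\sum_i\lambda_ix_i\Big\}\Big)dx.
\end{equation}
To describe the optimal sets, write $A=A_0+A_1$ in real Jordan coordinates. The matrix $A_0$ is block-diagonal, and each block is a real scalar or a scaled planar rotation. The nilpotent part $A_1$ can be made arbitrarily small by rescaling the basis, and it vanishes if $A$ is diagonalizable over $\mathbb C$. If $x_b$ denotes the part of $x$ in block $b$, we call
\begin{equation*}
\mu(x):=\textstyle\sum_b\|x_b\|
\end{equation*}
a \emph{modal norm}. For a real spectrum, its unit ball is a cross-polytope.

\begin{theorem}\label{thm:law}
Let $A\in\R^{n\times n}$ be arbitrary.
\begin{enumerate}
\item[a)] For every convex body $\cK\subset\R^n$ and every integer $\tau\ge1$,
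\begin{equation}\label{eq:main}
\vol(\cK_\tau)\le F(\lambda^\tau)\vol(\cK).
\end{equation}
\item[b)] If $A$ is diagonalizable over $\mathbb C$, the unit ball of a modal norm gives equality in \eqref{eq:main} for all $\tau$. For any $A$, $N\ge1$ and $\varepsilon>0$, there is a modal unit ball, and also a symmetric polytope, with
\begin{equation*}
\vol(\cK_\tau)\ge(F(\lambda^\tau)-\varepsilon)\vol(\cK),\quad 1\le\tau\le N.
\end{equation*}
\item[c)] $F(\lambda)$ equals the integral in \eqref{eq:law}. If the entries of $\lambda$ that exceed $1$ are distinct, then
\begin{equation}\label{eq:res}
F(\lambda)=1-\sum_{i:\,\lambda_i>1}\Big(1-\frac1{\lambda_i}\Big)\prod_{j\ne i}\frac{\lambda_i-1}{\lambda_i-\lambda_j}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

The idea behind point a) is to keep the body fixed and vary the eigenvalues. After symmetrization, the overlap satisfies a first-order differential inequality in $\lambda$, and $F$ satisfies the corresponding equation. A maximum principle then compares the two. Since no controller enters this argument, the bound applies to all of them.

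\begin{corollary}\label{cor:any}
Suppose that a control law, possibly nonlinear and dynamical, keeps the state of $x[k+1]=Ax[k]+Bu[k]$ in a convex body $\cK$ for every $x[0]\in\cK$. Then the initial states for which $u[0]=\dots=u[\tau-1]=0$ are contained in a set of volume at most $F(\lambda^\tau)\vol(\cK)$.
\end{corollary}
\begin{proof}
All these states belong to $\cK_\tau$.
\end{proof}

The size of $F$ in high dimension is captured by
\begin{equation*}
C(\lambda):=\max_{t\in[0,1]}\chi(t),\qquad \chi(t):=\prod_{i=1}^n(1-t+t\lambda_i),
\end{equation*}
which satisfies $\max\{1,|\det A|\}\le C(\lambda)\le M(A)$. The same quantity accounts for disturbances.

\begin{theorem}\label{thm:size}
Let $A\in\R^{n\times n}$ be arbitrary.
\begin{enumerate}
\item[a)] We have
\begin{equation*}
\frac{1}{e(1+8\sqrt n)\,C(\lambda)}\le F(\lambda)\le\frac1{C(\lambda)}.
\end{equation*}
\item[b)] Fix $\delta\in[0,1)$. Let $F_\delta$ be the supremum of $\vol(\cL)/\vol(\cK)$ over convex bodies $\cK$ and non-empty compact convex sets $\cL,\cE$ with $\cL\subseteq\cK$, $A\cL\oplus\cE\subseteq\cK$ and $\vol(\cE)=\delta^n\vol(\cK)$. Then
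\begin{equation*}
F\Big(\frac\lambda{1-\delta}\Big)\le F_\delta\le 1\Big/C\Big(\frac\lambda{1-\delta}\Big),
\end{equation*}
and the two bounds differ by a factor of at most $e(1+8\sqrt n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

The upper bound in point b) applies to a design through $\cL=\cS$, $\cE=\mathcal W\oplus\mathcal D$ and $\cK=\cS_c$.

\subsection{Synthesis Procedure}\label{sec:syn}

Choose coordinates $x=(x_u,x_c,x_s)$ in which $A=\diag(A_u,A_c,A_s)$, where the three blocks have their spectra outside, on and inside the unit circle. Any of them may be absent. Let $B_u$, $B_c$ and $B_s$ be the corresponding rows of $B$. We say that the unstable modes are \emph{independently actuated} if $B_u$ has full row rank. For a stabilizable plant, this is automatic when $A_u$ is a scalar.

\begin{theorem}\label{thm:syn}
Let $(A,B)$ be stabilizable, and let $\mathcal X$ and $\mathcal U$ be polytopes with the origin in their interiors. Then:
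\begin{enumerate}
\item[a)] $h_c=F(\lambda)$.
\item[b)] We have
\begin{equation}\label{eq:few}
\frac1{M(A)}\le h_o\le\min\Big\{F(\lambda),\frac{n^{2m}}{M(A)}\Big\}.
\end{equation}
The upper bound also holds for $h(\cK)$, whenever the convex body $\cK$ is controlled invariant in the sense that $A\cK\subseteq\cK\oplus B\R^m$.
\item[c)] $h_o=F(\lambda)$ if the unstable modes are independently actuated, or if $A_s$ is absent.
\end{enumerate}
All the lower bounds are approached by designs with $n_K=0$.
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\end{proof}

The designs are explicit. When $A_c$ is absent and the unstable modes are independently actuated, they are obtained as follows.
\begin{enumerate}
\item Take a modal norm $\mu_u(x_u)+\mu_s(x_s)$ with a small nilpotent part, so that $\mu_s(A_sx_s)\le\eta_s\mu_s(x_s)$ for some $\eta_s\in(0,1)$.
\item Solve $B_uG_u=-A_u$ and use the static feedback $u=[G_u\ O]\,y$.
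\item Choose $\gamma>0$ with $\gamma\mu_s(B_sG_ux_u)\le\eta_s\mu_u(x_u)$ for all $x_u$.
\item Let $\Omega_O$ be a close symmetric polytopic approximation of a ball of $\mu_u+\gamma\mu_s$, small enough to meet the constraints. Set $\cS=\theta(\Omega_O\cap A^{-1}\Omega_O)$, with $\theta<1$ close to $1$, and $\Omega_I=\frac12\cS$.
\end{enumerate}
If $A$ is diagonalizable over $\R$, no approximation is needed in the last step, and testing $x\in\cS$ amounts to evaluating two weighted $1$-norms. Three comments clarify the scope of these results.
\begin{enumerate}
\item \emph{Role of convexity}: Inequality \eqref{eq:main} fails for general sets. For $A=\diag(2,\frac12)$, the union of $N$ successive images of a small disc around $(1,0)$ has overlap $1-1/N$, whereas $F=2/3$.
\item \emph{Conditioning}: The criterion is relative volume. Near-optimal sets may be elongated and may tolerate little noise, especially when $A$ has non-trivial Jordan blocks or eigenvalues on the unit circle.
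\item \emph{Related inequalities}: Let $A=\diag(aI_p,O)$ with $a\to\infty$, and let $\cK$ have the origin in its interior. Then \eqref{eq:main} bounds the product of the volumes of two complementary coordinate sections of $\cK$ by $\binom np\vol(\cK)$, which also follows from \cite{RS}. The estimate $F\le1/C$ is Chernoff's bound \cite{Chernoff} for two products of exponential densities.
\end{enumerate}

\section{Numerical Example}\label{sec:ex}

Consider a linearized inverted pendulum, sampled so that its unstable mode doubles at each step. In suitably scaled modal coordinates, $A=\diag(2,\frac12)$ and $B=[1\ \ 1]^\top$. Formula \eqref{eq:res} gives $F=2/3$. Hence, any controller that keeps a convex body invariant must act on at least one third of it.

The procedure of Section~\ref{sec:syn} yields $u=-2y_1$ and, up to scaling,
\begin{equation*}
\Omega_O=\{x:|x_1|+\tfrac14|x_2|\le1\}.
\end{equation*}
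This rhombus has area $8$, and the noise-free closed loop maps it into $\frac12\Omega_O$. The set $\Omega_O\cap A^{-1}\Omega_O$ is the octagon with vertices $(\pm\frac12,0)$, $(0,\pm4)$ and $(\pm\frac13,\pm\frac83)$. Its area is $16/3$, as predicted.

Now take $N$ such pendulums, each with its own actuator, under a common switching signal. Let $\beta_a$ have the $\mathrm{Beta}(a,a)$ distribution. Splitting \eqref{eq:F} according to the larger of the two sums gives $F=2\,\mathbb P(\beta_N<1/3)$. The same splitting gives $h=2\,\mathbb P(\beta_{N/2}<1/5)$ for the Euclidean ball in modal coordinates. A modal box gives $2^{-N}$, and the product of $N$ optimal rhombi gives $(2/3)^N$. Table~\ref{tab} lists these values.

\begin{table}[h]
\centering
\caption{Hands-off fraction $h(\cK)$ for $N$ pendulums.}\label{tab}
\begin{tabular}{l|cccc}
Safe set & $N=1$ & $N=2$ & $N=4$ & $N=10$\\\hline\hline
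Cross-polytope (optimal) & 0.667 & 0.519 & 0.347 & 0.130\\
Modal Euclidean ball & 0.590 & 0.400 & 0.208 & 0.039\\
Product of rhombi & 0.667 & 0.444 & 0.198 & 0.017\\
Modal box & 0.500 & 0.250 & 0.063 & 0.001
\end{tabular}
\end{table}

Here $C(\lambda)=(9/8)^N$, so the optimum decays as $(8/9)^N$, up to a factor $O(\sqrt N)$. Although the pendulums are uncoupled, choosing their safe sets separately loses an exponential factor. Scarce actuation is costlier still. If the unstable eigenvalues are perturbed to distinct values slightly above $2$ and one shared input stabilizes the plant, then \eqref{eq:few} gives $h_o\le4N^22^{-N}$.

\section{Conclusions and Future Work}\label{sec:end}

Over convex safe sets, the spatial maximum hands-off problem has the exact value \eqref{eq:law}, which depends only on the moduli of the open-loop eigenvalues. For stabilizable plants and small noise, the scheme of \cite{SOD} approaches this value on its set of admissible initial states.

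Two quantities have been determined only up to explicit factors. The first is $h_o$ for plants that have stable modes and whose unstable modes are not independently actuated. The second is the optimum under disturbances of prescribed relative volume. Their exact values remain open, as does the version of \eqref{eq:law} for an uncertain matrix $A$.

\section*{APPENDIX}

We use the Brunn--Minkowski inequality \cite{Schneider}: for non-empty compact convex sets in $\R^d$, the function $\vol^{1/d}$ is superadditive with respect to $\oplus$. We also use the identity
\begin{equation}\label{eq:gauge}
\int_{\R^n}e^{-\nu(x)}dx=n!\,\vol\{x:\nu(x)\le1\},
\end{equation}
valid for every norm $\nu$. Throughout, $\Lambda:=\diag(\lambda)$ and $T_t:=(1-t)I_n+t\Lambda$, so that $\det T_t=\chi(t)$. The symbols $E_1,\dots,E_n$ denote independent exponential random variables of mean $1$. With this notation, \eqref{eq:F} reads
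\begin{equation}\label{eq:Fprob}
F(\lambda)=\mathbb E\exp\big(-\max\big\{0,\textstyle\sum_i(\lambda_i-1)E_i\big\}\big).
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:law}}\smallskip

The first lemma uses the classical symmetrizations of Steiner and Schwarz to replace $A$ by $\Lambda$.

\begin{lemma}\label{lem:sym}
Let $\cL,\cE,\cK\subset\R^n$ be non-empty compact convex sets with $\cL\subseteq\cK$ and $A\cL\oplus\cE\subseteq\cK$. Then there are compact convex sets $\cL^*,\cE^*,\cK^*$, of the same respective volumes and invariant under all sign changes of the coordinates, such that $\cL^*\subseteq\cK^*$ and $\Lambda\cL^*\oplus\cE^*\subseteq\cK^*$.
\end{lemma}
\begin{proof}
Split the coordinates as $(y,z)$, with $y\in\R^d$, and suppose that
\begin{equation*}
A(y,z)=(A_{11}y+A_{12}z,\ A_{22}z).
\end{equation*}
In each of the three sets, replace every non-empty section at fixed $z$ by the centred closed ball of $\R^d$ with the same volume. This preserves volume, compactness and inclusions. It preserves convexity by the Brunn--Minkowski inequality. Denote the radii by $r_{\cL}(z)$, $r_{\cE}(z)$ and $r_{\cK}(z)$, and let $a:=|\det A_{11}|^{1/d}$.

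Take non-empty sections of $\cL$ at $z$ and of $\cE$ at $z'$. The image of the first under $A_{11}$, added to the second, has a translate inside the section of $\cK$ at $A_{22}z+z'$. The Brunn--Minkowski inequality gives
\begin{equation*}
a\,r_{\cL}(z)+r_{\cE}(z')\le r_{\cK}(A_{22}z+z').
\end{equation*}
Hence the new sets satisfy the hypotheses for the map $(y,z)\mapsto(ay,A_{22}z)$.

Now bring $A$ to real Schur form by an orthogonal change of coordinates, and apply this step to the diagonal blocks in order. Each step decouples the current block, so the coordinates of the next block span an invariant subspace of the new map. For each block, $a$ is the modulus of its eigenvalues. We thus arrive at $\Lambda$, after a permutation of the coordinates.

Finally, apply the step with $d=1$ to each coordinate. This leaves $\Lambda$ unchanged, creates the sign symmetry in that coordinate, and preserves the sign symmetries already obtained.
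\end{proof}

Call $V:\R_+^n\to\R_+$ \emph{regular} if it is convex, positively homogeneous of degree one, and continuously differentiable away from the origin, with all partial derivatives lying between two positive constants. For such a function, and for every $\lambda\in\R_+^n$, define
\begin{equation*}
g_V(\lambda):=\frac{\int_{\R_+^n}e^{-\max\{V(x),V(\Lambda x)\}}dx}{\int_{\R_+^n}e^{-V(x)}dx}.
\end{equation*}
The linear function $V(x)=\sum_ix_i$ gives $g_V=F$. Define also
\begin{align*}
c_i&:=(\lambda_i-1)\int_0^1\prod_{j\ne i}(1-t+t\lambda_j)\,dt,\\
\dot g_V(\lambda)&:=\frac{d}{ds}\,g_V(\lambda_1e^{sc_1},\dots,\lambda_ne^{sc_n})\Big|_{s=0},
\end{align*}
where the $c_i$ are held fixed in the differentiation. They do not depend on $V$.

\begin{lemma}\label{lem:pde}
Let $V$ be regular and let $\max_i\lambda_i>1$. Then $\dot g_V(\lambda)$ exists and
\begin{equation}\label{eq:pde}
g_V(\lambda)-\dot g_V(\lambda)\le1.
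\end{equation}
Equality holds if $V$ is linear.
\end{lemma}
\begin{proof}
\emph{Step 1: a single crossing.} Fix $y\in(0,\infty)^n$. For $t\in[0,1)$, put
\begin{equation*}
x(t):=T_t^{-1}y,\qquad b(t):=\Lambda x(t)-x(t).
\end{equation*}
Then $x=y-tb$ and $\Lambda x=y+(1-t)b$, and both are non-zero vectors of $\R_+^n$. Moreover,
\begin{equation*}
b_i'(t)=-\frac{(\lambda_i-1)^2y_i}{(1-t+t\lambda_i)^2}\le0,
\end{equation*}
with strict inequality for at least one $i$. The function $\Delta_y(t):=V(\Lambda x(t))-V(x(t))$ has derivative
\begin{align*}
\Delta_y'(t)={}&-\big(\nabla V(\Lambda x)-\nabla V(x)\big)^\top(\Lambda x-x)\\
&+\big((1-t)\nabla V(\Lambda x)+t\nabla V(x)\big)^\top b'(t).
\end{align*}
The first term is non-positive by convexity. The second is negative because the gradients have positive entries. Thus $\Delta_y$ is strictly decreasing, and
\begin{equation*}
\{t\in[0,1):\Delta_y(t)>0\}=[0,t_y)
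\end{equation*}
for some $t_y\in[0,1]$.

\emph{Step 2: the derivative.} Define
\begin{align*}
\mathcal A&:=\{x\in(0,\infty)^n:V(\Lambda x)>V(x)\},\\
\mathcal A_0&:=\{x\in(0,\infty)^n:V(\Lambda x)=V(x)\}.
\end{align*}
By Step 1, each $y$ belongs to $T_t\mathcal A_0$ for at most one $t\in[0,1)$. Fubini's theorem gives $\int_0^1\vol(T_t\mathcal A_0)\,dt=0$, so $\mathcal A_0$ is a null set.

The integrand in the numerator of $g_V$ is therefore differentiable at $s=0$ for almost every $x$. Near $s=0$, it is Lipschitz in $s$ with a constant of order $\|x\|e^{-V(x)}$, which is integrable. Dominated convergence yields
\begin{equation}\label{eq:der}
-\dot g_V(\lambda)\int_{\R_+^n}e^{-V}=\sum_ic_i\int_{\mathcal A}f_i(x)\,dx,
\end{equation}
where $f_i(x):=\lambda_ix_i\,(\partial_iV)(\Lambda x)\,e^{-V(\Lambda x)}$. Each $f_i$ is non-negative and integrable over $\mathcal A$.

\emph{Step 3: a pointwise inequality.} Since $y=(1-t)x+t\Lambda x$, convexity gives, for $t<t_y$,
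\begin{equation}\label{eq:conv}
V(y)\le V(\Lambda x(t))-(1-t)\Delta_y(t)\le V(\Lambda x(t)).
\end{equation}
We claim that
\begin{equation}\label{eq:point}
e^{-\max\{V(y),V(\Lambda y)\}}+\int_0^{t_y}\!\frac{d}{dt}e^{-V(\Lambda x(t))}dt\le e^{-V(y)},
\end{equation}
whenever the integral converges, with equality for linear $V$.

If $t_y=0$, then $V(\Lambda y)\le V(y)$ and \eqref{eq:point} is an equality. If $t_y>0$, its first term is $e^{-V(\Lambda x(0))}$. Its left-hand side is then the limit of $e^{-V(\Lambda x(t))}$ as $t\uparrow t_y$, and \eqref{eq:conv} proves the inequality.

For linear $V$, the first relation in \eqref{eq:conv} is an equality. Also, $(1-t)\Delta_y(t)\to0$ as $t\uparrow t_y$. Indeed, either $t_y<1$ and $\Delta_y(t_y)=0$, or $t_y=1$ and $0<\Delta_y(t)\le\Delta_y(0)$. This gives equality in \eqref{eq:point}.

\emph{Step 4: integration over $y$.} Direct differentiation shows that
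\begin{equation*}
\frac{d}{dt}e^{-V(\Lambda x(t))}=\sum_i\frac{\lambda_i-1}{1-t+t\lambda_i}\,f_i(x(t)).
\end{equation*}
By Step 1, the condition $t<t_y$ is equivalent to $x(t)\in\mathcal A$. For fixed $t$, substitute $y=T_tx$, whose Jacobian is $\chi(t)$. The integral over $y$ of the second term in \eqref{eq:point} becomes
\begin{equation*}
\sum_i\int_0^1\frac{(\lambda_i-1)\chi(t)}{1-t+t\lambda_i}\,dt\int_{\mathcal A}f_i=\sum_ic_i\int_{\mathcal A}f_i.
\end{equation*}
The same computation with $|\lambda_i-1|$ in place of $\lambda_i-1$ gives a finite value. This justifies the use of Fubini's theorem, and shows that the integral in \eqref{eq:point} converges for almost every $y$. Integrating \eqref{eq:point} and using \eqref{eq:der} proves \eqref{eq:pde}, together with its equality case.
\end{proof}

We now prove point a), starting with the claim that
\begin{equation}\label{eq:comp}
g_V(\lambda)\le F(\lambda)\quad\text{for all regular $V$ and all }\lambda\in\R_+^n.
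\end{equation}
By dominated convergence, $g_V-F$ is continuous on $\R_+^n$ and tends to zero as $\|\lambda\|\to\infty$. If \eqref{eq:comp} fails, this difference attains a positive maximum at some $\lambda$. Both functions equal $1$ on $[0,1]^n$, because $V$ is increasing in each coordinate. Hence $\max_i\lambda_i>1$.

The curve $s\mapsto(\lambda_ie^{sc_i})_i$ stays in $\R_+^n$ for both signs of $s$, even if some $\lambda_i$ vanish. At the maximum, we therefore have $\dot g_V(\lambda)=\dot F(\lambda)$. Lemma~\ref{lem:pde} now gives
\begin{equation*}
g_V(\lambda)\le1+\dot g_V(\lambda)=1+\dot F(\lambda)=F(\lambda).
\end{equation*}
This contradiction proves \eqref{eq:comp}.

Since $\cK_\tau\subseteq\cK\cap(A^\tau)^{-1}\cK$, it suffices to prove \eqref{eq:main} for $\tau=1$ and to apply the result to $A^\tau$. We may assume that $\cK_1$ is non-empty. Lemma~\ref{lem:sym}, with $\cL=\cK_1$ and $\cE=\{0\}$, gives
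\begin{equation*}
h(\cK)\le\vol(\cK^*\cap\Lambda^{-1}\cK^*)/\vol(\cK^*).
\end{equation*}
Let $V$ be the norm whose unit ball is $\cK^*$. By \eqref{eq:gauge} and the sign symmetries, the right-hand side equals the ratio that defines $g_V(\lambda)$.

It remains to approximate $V$ by regular functions. On $\R_+^n$, the sign symmetries give $V(x)=\max_aa^\top x$, where $a$ ranges over a compact subset of $\R_+^n$. Approximate this subset by finitely many vectors $a_j$ with positive entries, and consider
\begin{equation*}
\widetilde V(x):=\big(\textstyle\sum_j(a_j^\top x)^q\big)^{1/q}.
\end{equation*}
This function is regular. For a fine approximation and large $q$, it lies between $(1-\varepsilon)V$ and $(1+\varepsilon)V$. By homogeneity, each integral in $g_V$ then changes by a factor between $(1+\varepsilon)^{-n}$ and $(1-\varepsilon)^{-n}$. Applying \eqref{eq:comp} to $\widetilde V$ and letting $\varepsilon\to0$ proves point a).

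For point b), let $\cK$ be the unit ball of a modal norm $\mu$, and let $X$ be a random vector with density proportional to $e^{-\mu}$. By \eqref{eq:gauge},
\begin{equation}\label{eq:modal}
\frac{\vol(\cK_\tau)}{\vol(\cK)}=\mathbb E\exp\Big(\mu(X)-\max_{0\le k\le\tau}\mu(A^kX)\Big).
\end{equation}
The variables $\|X_b\|$ are independent. Each is distributed as a sum of $\dim X_b$ independent exponential variables of mean $1$.

If $A=A_0$, then $\mu(A^kX)=\sum_b\lambda_b^k\|X_b\|$, where $\lambda_b$ is the modulus in block $b$ and $0^0:=1$. This sequence is convex in $k$, so its maximum occurs at $k=0$ or $k=\tau$. By \eqref{eq:Fprob}, the right-hand side of \eqref{eq:modal} equals $F(\lambda^\tau)$. In general, it converges to $F(\lambda^\tau)$ as $A_1\to0$, by dominated convergence.

For any $\theta\in(0,1)$, a symmetric convex body $\cK$ admits a symmetric polytope $\cP$ with $\theta\cK\subseteq\cP\subseteq\cK$. Then $\theta\cK_\tau\subseteq\cP_\tau$, so that
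\begin{equation}\label{eq:poly}
\vol(\cP_\tau)/\vol(\cP)\ge\theta^n\vol(\cK_\tau)/\vol(\cK).
\end{equation}
This completes point b).

For point c), Fourier inversion of $e^{-|a|/2}$ gives
\begin{equation*}
e^{-\max\{0,a\}}=\frac1{2\pi}\int_\R\frac{e^{-(1/2+\mathrm i\omega)a}}{1/4+\omega^2}\,d\omega.
\end{equation*}
Insert this into \eqref{eq:Fprob}. Since $\mathbb Ee^{-(\lambda_i-1)E_i/2}$ is finite, Fubini's theorem applies and yields
\begin{equation*}
F(\lambda)=\frac1{2\pi}\int_\R\frac{d\omega}{(1/4+\omega^2)\,\chi(1/2+\mathrm i\omega)}.
\end{equation*}
Substitute $1/2+\mathrm i\omega=1/(1-\zeta)$, with $\zeta=e^{\mathrm i\theta}$. Then $|d\omega|/(1/4+\omega^2)=d\theta$, and $1/\chi$ becomes $R(\zeta):=\prod_j(\zeta-1)/(\zeta-\lambda_j)$. This is the integral in \eqref{eq:law}. Factors with $\lambda_j=1$ cancel, so $R$ has no poles on the unit circle. The integral equals $R(\infty)=1$ minus the residues of $R(\zeta)/\zeta$ outside the circle, which gives \eqref{eq:res}. \qed

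\medskip\noindent\textbf{Proof of Theorem~\ref{thm:size}}\smallskip

For point a), let $t$ maximize $\chi$ on $[0,1]$. Since $\chi(t)\ge1$, the matrix $T_t$ is invertible. Substituting $y=T_tx$ in \eqref{eq:F} gives
\begin{equation}\label{eq:tilt}
C(\lambda)F(\lambda)=\mathbb Ee^{-\max\{-tZ,(1-t)Z\}},
\end{equation}
where
\begin{equation*}
Z:=\sum_i\frac{\lambda_i-1}{1-t+t\lambda_i}E_i,\qquad\mathbb EZ=\frac{\chi'(t)}{\chi(t)}.
\end{equation*}
The right-hand side of \eqref{eq:tilt} is at most $1$, which is the upper bound. It equals $1$ if $Z$ vanishes identically.

Otherwise, $Z$ has a log-concave density. We use three standard properties of such a variable, whose standard deviation we denote by $s$. It lies on each side of its mean with probability at least $1/e$. Its density at the mean is at least $1/(8s)$. Its hazard rate is non-decreasing. The first two are Lemmas~5.4 and~5.5 in \cite{LV}, and the third expresses the log-concavity of the tail function.

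If $t=0$, then $\mathbb EZ\le0$, and \eqref{eq:tilt} is at least $\mathbb P(Z\le0)\ge1/e$. If $t=1$, then $\mathbb EZ\ge0$, and it is at least $\mathbb P(Z\ge0)\ge1/e$.

If $0<t<1$, then $\mathbb EZ=0$. Put $a:=\min\{t,1-t\}$. The coefficients of $Z$ lie in $[-1/(1-t),1/t]$, so $as\le\sqrt n$. For one choice of $Z'=\pm Z$, the integrand in \eqref{eq:tilt} equals $e^{-aZ'}$ on $\{Z'>0\}$. On this event, the hazard rate of $Z'$ is at least $1/(8s)$. Conditionally on it, $Z'$ is therefore stochastically dominated by an exponential variable of mean $8s$. It follows that
\begin{equation*}
C(\lambda)F(\lambda)\ge\frac{\mathbb P(Z'>0)}{1+8as}\ge\frac1{e(1+8\sqrt n)}.
\end{equation*}

For the lower bound in point b), take $\cK$ symmetric, $\cE=\delta\cK$ and $\cL=\cK\cap A^{-1}((1-\delta)\cK)$. Then apply point b) of Theorem~\ref{thm:law} to $A/(1-\delta)$.

For the upper bound, Lemma~\ref{lem:sym} and convexity give $T_t\cL^*\oplus t\cE^*\subseteq\cK^*$ for all $t\in[0,1]$. By the Brunn--Minkowski inequality,
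\begin{equation*}
\chi(t)\vol(\cL)\le(1-t\delta)^n\vol(\cK).
\end{equation*}
The variable $t':=t(1-\delta)/(1-t\delta)$ also ranges over $[0,1]$, and
\begin{equation*}
\frac{\chi(t)}{(1-t\delta)^n}=\prod_i\Big(1-t'+t'\frac{\lambda_i}{1-\delta}\Big).
\end{equation*}
Maximizing over $t'$ proves the upper bound. The comparison of the two bounds follows from point a). \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:syn}}\smallskip

\emph{Upper bounds.} In any design, $\cS\cup A\cS\subseteq\cS_c\subseteq\mathcal R$. The two ratios in \eqref{eq:goals} are thus at most $h(\cS_c)$ and $h(\mathcal R)$, and Theorem~\ref{thm:law} bounds both by $F(\lambda)$. Condition O2), with $z=0$, shows that $\mathcal R$ is controlled invariant. It remains to prove that $h(\cK)\le n^{2m}/M(A)$ for every controlled invariant convex body $\cK$.

For a subspace $H\subseteq\R^d$ of dimension $r$, let $s_H(\mathcal C)$ be the largest $r$-dimensional volume of a section of $\mathcal C$ parallel to $H$. Let $\Pi_H$ be the orthogonal projection onto $H^\perp$, and give a point the zero-dimensional volume $1$. Every convex body $\mathcal C\subset\R^d$ satisfies
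\begin{equation}\label{eq:RS}
\vol(\mathcal C)\le s_H(\mathcal C)\vol(\Pi_H\mathcal C)\le\tbinom dr\vol(\mathcal C).
\end{equation}
The first inequality is Fubini's theorem, and the second is the Rogers--Shephard inequality \cite{RS}.

Let $p:=\dim x_u$. We may assume that $p\ge1$ and $\vol(\cK_1)>0$. Define $\pi x:=x_u$, $\mathcal C:=\pi\cK$ and $H:=B_u\R^m$, and let $r:=\dim H$. Stabilizability gives $r\ge1$. Controlled invariance gives $\Pi_HA_u\mathcal C\subseteq\Pi_H\mathcal C$. Since $|\det A_u|=M(A)$, two applications of \eqref{eq:RS} show that
\begin{equation}\label{eq:sec}
M(A)\,s_H(\mathcal C)\le\tbinom pr\,s_H(A_u\mathcal C).
\end{equation}

An $r$-dimensional convex body contains a simplex with at least $r^{-r}$ of its volume. Indeed, it lies in the image of a largest inscribed simplex under the homothety of ratio $-r$ about that simplex's centroid. Choose such a simplex in a largest section of $A_u\mathcal C=\pi A\cK$ parallel to $H$, and lift its vertices to $\cK$.

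The lifted vertices span an affine subspace whose direction $H'$ is mapped bijectively onto $H$ by $\pi A$. Let $J>0$ be the volume factor of this bijection. The lifted simplex and the inclusion $\pi A\cK_1\subseteq\mathcal C$ give, respectively,
\begin{equation*}
Js_{H'}(\cK)\ge r^{-r}s_H(A_u\mathcal C),\qquad Js_{H'}(\cK_1)\le s_H(\mathcal C).
\end{equation*}
Combining these with \eqref{eq:RS}, \eqref{eq:sec} and $\cK_1\subseteq\cK$, we obtain
\begin{equation*}
h(\cK)\le\binom nr\frac{s_{H'}(\cK_1)}{s_{H'}(\cK)}\le\binom nr\binom pr\frac{r^r}{M(A)}\le\frac{n^{2m}}{M(A)}.
\end{equation*}
The last step uses $r^r\le(r!)^2$, $p\le n$ and $r\le m$.

\smallskip
\emph{From contractive sets to designs.} Call a symmetric convex body $\cP$ \emph{contractive} if $(A+BG)\cP\subseteq\eta\cP$ for some gain $G$ and some $\eta\in(0,1)$. The matrix $A+BG$ is then Schur. For $\theta$ close to $1$, the polytopic approximation used in \eqref{eq:poly} preserves contractivity.

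Let $\cQ\subseteq\cP$ be symmetric polytopes with non-empty interiors, with $\cP$ contractive. Rescale both by the same factor so that $\cP\subseteq\mathcal X$ and $G\cP\subseteq\frac12\mathcal U$. For $\theta\in(0,1)$, take $u=Gy$ and
\begin{equation*}
\cS:=\theta(\cQ\cap A^{-1}\cQ),\qquad\Omega_I:=\tfrac12\cS,\qquad\Omega_O:=\cP.
\end{equation*}
Choose $\varepsilon\in(0,1)$ with $\varepsilon\cP\subseteq\frac18\cS$. All sufficiently small noise sets satisfy
\begin{align*}
\mathcal W\oplus\mathcal D&\subseteq(1-\theta)\cQ,& G\mathcal V&\subseteq\tfrac12\mathcal U,\\
\mathcal W\oplus BG\mathcal V&\subseteq\varepsilon(1-\eta)\cP,& \mathcal N&\subseteq\tfrac14\cS.
\end{align*}
Here $A_{CL}=A+BG$ and $B_{CL}\mathcal Z=\mathcal W\oplus BG\mathcal V$. These inclusions give $\cS_c\subseteq\cQ$, $\pm\mathcal V\subseteq\frac14\cS$ and O1)--O4). Conditions I1) and I2) hold, the latter because $\frac14\cS\subseteq\Omega_I\ominus\mathcal N$. The sums in I3) lie in $\varepsilon\cP\subseteq\frac18\cS$, so I3) holds with $\beta=\frac12$. We have thus obtained a design with
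\begin{equation*}
\vol(\cS)/\vol(\cS_c)\ge\theta^nh(\cQ).
\end{equation*}

To prove point a), take $\cQ$ from point b) of Theorem~\ref{thm:law}. Take for $\cP$ a large multiple of a contractive polytope, which exists by stabilizability. For points b) and c), take $\cQ=\cP$ instead. Together with \eqref{eq:poly}, this shows that
\begin{equation}\label{eq:red}
h_o\ge h(\cK)\quad\text{for every contractive }\cK.
\end{equation}

\smallskip
\emph{A Gramian norm.} We use a standard low-gain construction, as in \cite{ZLD}, and verify the properties that we need. Let $(\hat A,\hat B)$ be controllable, with no eigenvalue inside the open unit disc. For $\kappa>1$, define
\begin{equation*}
Y:=\sum_{k\ge1}(\kappa\hat A)^{-k}\hat B\hat B^\top\big((\kappa\hat A)^{-k}\big)^\top\succ O.
\end{equation*}
Then $Y_1:=Y+\hat B\hat B^\top=\kappa^2\hat AY\hat A^\top$. Put
\begin{equation*}
\nu(\zeta):=(\zeta^\top Y^{-1}\zeta)^{1/2},\qquad\hat G:=-\hat B^\top Y_1^{-1}\hat A.
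\end{equation*}
We have $\hat A+\hat B\hat G=YY_1^{-1}\hat A$ and $\hat A^\top Y_1^{-1}\hat A=\kappa^{-2}Y^{-1}$. These identities and $Y\preceq Y_1$ give
\begin{align}
\nu((\hat A+\hat B\hat G)\zeta)^2+\|\hat G\zeta\|^2&=\kappa^{-2}\nu(\zeta)^2,\label{eq:g1}\\
\nu((\kappa\hat A)^{-1}\zeta)&\le\nu(\zeta).\label{eq:g2}
\end{align}

If the spectrum of $\hat A$ lies on the unit circle, then also
\begin{equation}\label{eq:g3}
Y^{-1}\to O\quad\text{as }\kappa\downarrow1.
\end{equation}
To see this, note that $Y^{-1}$ decreases to some $X\succeq O$. Since $\det(I+\hat B^\top Y^{-1}\hat B)=\det Y_1/\det Y\to1$, we get $X\hat B=O$. The Woodbury identity then gives $Y_1^{-1}\to X$, so $\hat A^\top X\hat A=X$. Thus $\ker X$ is $\hat A$-invariant and contains the range of $\hat B$. Controllability forces $X=O$.

\smallskip
\emph{The lower bound in point b).} Apply this construction to the subsystem with state $\zeta=(x_u,x_c)$, which is controllable by stabilizability. Let $\mu_s$ be a norm for which $A_s$ is a strict contraction, and set
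\begin{equation*}
\cK:=\{(\zeta,x_s):\nu(\zeta)\le1,\ \mu_s(x_s)\le R\}.
\end{equation*}
By \eqref{eq:g1}, this body is contractive under $u=\hat G\zeta$ when $R$ is large. By \eqref{eq:g2}, the set $\cK_1$ contains the product of $(\kappa\hat A)^{-1}\{\nu\le1\}$ and $\{\mu_s\le R\}$. Hence $h(\cK)\ge\kappa^{-n}/M(A)$. Now use \eqref{eq:red} and let $\kappa\downarrow1$.

\smallskip
\emph{Point c).} If $A_s$ is absent, then \eqref{eq:F} gives $F(\lambda)=1/M(A)$, and point b) applies. Assume instead that $B_u$ has full row rank, and fix $\varepsilon\in(0,F(\lambda))$.

By \eqref{eq:Fprob}, entries of $\lambda$ equal to $1$ do not affect $F$. Theorem~\ref{thm:law} therefore provides a modal norm $\mu_u+\mu_s$ whose balls have overlap fraction at least $F(\lambda)-\varepsilon$ under $\diag(A_u,A_s)$. Taking the nilpotent part small enough also ensures that $\mu_s(A_sx_s)\le\eta_s\mu_s(x_s)$ for some $\eta_s\in(0,1)$.

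Choose $G_u$ and $\gamma$ as in Section~\ref{sec:syn}, and put $\mu:=\mu_u+\gamma\mu_s$. Rescaling $x_s$ commutes with $A$, so it leaves the overlap fraction unchanged. Under $u=G_ux_u+u'$, the successor state satisfies
\begin{equation}\label{eq:us}
\mu(x_u^+,x_s^+)\le\eta_s\,\mu(x_u,x_s)+\ell\|u'\|
\end{equation}
for some constant $\ell$. If $A_c$ is absent, take $u'=0$ and use \eqref{eq:red}.

Otherwise, let $L:=A_c^{-1}B_cG_u$ and replace $x_c$ by the coordinate $\zeta:=x_c+Lx_u$. Under the same feedback,
\begin{equation*}
\zeta^+=A_c\zeta+\hat Bu',\qquad\hat B:=B_c+LB_u.
\end{equation*}
This is a quotient of a stabilizable system, and its spectrum lies on the unit circle. It is therefore controllable. Apply the Gramian construction to $(A_c,\hat B)$, take $u'=\hat G\zeta$, and fix $R>\ell/(1-\eta_s)$. By \eqref{eq:g1} and \eqref{eq:us}, the body
\begin{equation*}
\cK:=\{x:\mu(x_u,x_s)\le R,\ \nu(\zeta)\le1\}
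\end{equation*}
is contractive for every $\kappa>1$.

In open loop, $\zeta^+=A_c\zeta+(LA_u-A_cL)x_u$. Since $R$ does not depend on $\kappa$, \eqref{eq:g3} shows that the last term has $\nu$-norm at most $\varepsilon$ on $\cK$ once $\kappa$ is close to $1$. By \eqref{eq:g2}, the set $\cK_1$ then contains every point for which
\begin{gather*}
\mu(x_u,x_s)\le R,\qquad\mu(A_ux_u,A_sx_s)\le R,\\
\zeta\in(1-\varepsilon)(\kappa A_c)^{-1}\{\nu\le1\}.
\end{gather*}
As $|\det A_c|=1$, we conclude that
\begin{equation*}
h(\cK)\ge(F(\lambda)-\varepsilon)\big((1-\varepsilon)/\kappa\big)^n.
\end{equation*}
Using \eqref{eq:red}, and letting $\kappa\downarrow1$ and then $\varepsilon\downarrow0$, gives $h_o\ge F(\lambda)$. \qed

\begin{thebibliography}{99}
\bibitem{NQN} M. Nagahara, D. E. Quevedo, and D. Ne\v{s}i\'{c}, ``Maximum hands-off control: A paradigm of control effort minimization,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 3, 2016.
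\bibitem{DK} Darsana U and A. Kundu, ``On maximum hands-off restricted hybrid control for discrete-time switched linear systems,'' arXiv:2601.17980, 2026.
\bibitem{SOD} A. Speril\u{a}, S. Olaru, and S. Drobot, ``Set-based and dynamical feedback-augmented hands-off control,'' arXiv:2503.11795, 2025.
\bibitem{WZ} K. P. Wabersich and M. N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, vol. 129, 2021.
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 8, 2017.
\bibitem{Wijk} D. E. J. van Wijk, P. Ong, A. D. Ames, and J. W. Burdick, ``Filtering for liveness: Recurrence via backup reachability control barrier functions,'' arXiv:2610.17337, 2026.
\bibitem{GT} E. G. Gilbert and K. T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol. 36, no. 9, 1991.
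\bibitem{NFZE} G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, ``Feedback control under data rate constraints: An overview,'' \emph{Proc. IEEE}, vol. 95, no. 1, 2007.
\bibitem{EM} N. Elia and S. K. Mitter, ``Stabilization of linear systems with limited information,'' \emph{IEEE Trans. Autom. Control}, vol. 46, no. 9, 2001.
\bibitem{RS} C. A. Rogers and G. C. Shephard, ``Convex bodies associated with a given convex body,'' \emph{J. London Math. Soc.}, vol. 33, pp. 270--281, 1958.
\bibitem{AP} S. Artstein-Avidan and E. Putterman, ``Some new positions of maximal volume of convex bodies,'' arXiv:2112.02525, 2021.
\bibitem{Chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol. 23, no. 4, 1952.
\bibitem{Schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
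\bibitem{LV} L. Lov\'{a}sz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Structures \& Algorithms}, vol. 30, no. 3, 2007.
\bibitem{ZLD} B. Zhou, Z. Lin, and G.-R. Duan, ``A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems,'' \emph{Automatica}, vol. 45, no. 1, 2009.
\end{thebibliography}

\end{document}
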